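# Eventual uniqueness of the median and mode for sums of dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded lattice random variables whose $n$-fold IID sums have more than one median, or more than one mode, for infinitely many $n$. For the median they are all symmetric. For the mode they are signed mixtures of shifted binomial distributions with a common rational bias. When the probabilities are algebraic we prove, outside these classes, a computable power lower bound on the distance from a tie, and we find the best exponent if the mean has degree at least three.

---

Call a bounded integer-valued random variable $X$ with at least two values a *die*, and write $X[n]$ for the total of $n$ independent rolls. The probabilities $p_x=\Pr(X=x)$ need not be rational. Affine changes do not affect our questions, so we always arrange that the least value is $0$ and that the *span*, the gcd of the values, is $1$. Let $D$ be the greatest value, and put
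$$F(z)=\sum_{x=0}^D p_xz^x .$$
The mean, variance and third central moment are $\mu$, $\sigma^2$ and $\mu_3$.

Buhler, Gamst, Graham and Hales [BGGH] study the *tilt*
$$T_n=\Pr(X[n]>\mu n)-\Pr(X[n]<\mu n),$$
whose sign tells, roughly, on which side of the mean the median lies. They set aside the difficulty that the median may not be well defined. We ask whether that difficulty can persist. *For which dice does $X[n]$ fail to have a unique median for infinitely many $n$? For which does it fail to have a unique mode?*

Define the *margins*
$$\Delta_-(n)=\min_k\left|\Pr(X[n]\le k)-\tfrac12\right|,\qquad \Delta_+(n)=P_1-P_2,$$
where $P_1\ge P_2\ge\cdots$ are the probabilities $\Pr(X[n]=k)$ in decreasing order. The median is unique exactly when $\Delta_-(n)>0$, and the mode exactly when $\Delta_+(n)>0$. A margin of zero is a *tie*.

**Theorem 1.** *The sum $X[n]$ has more than one median for infinitely many $n$ if and only if $X$ is symmetric (that is, $p_x=p_{D-x}$ for all $x$) and $D$ is odd.*

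The mode has more exceptions. It is classical that a binomial distribution with $N$ trials and bias $\alpha\in(0,1)$ has two modes exactly when $\alpha(N+1)$ is an integer. Call $X$ *coin-like* if there are a fraction $\alpha=a/b\in(0,1)$ in lowest terms and real numbers $\gamma_i$, possibly negative, such that
$$F(z)=\sum_{0\le i\le D/b}\gamma_i\,z^{ai}(1-\alpha+\alpha z)^{D-bi}.$$
Then $\alpha=\mu/D$. The coin-like dice with $\alpha=1/2$ are precisely the symmetric ones.

**Theorem 2.** *The sum $X[n]$ has more than one mode for infinitely many $n$ if and only if $X$ is coin-like and $\gcd(b,D)=1$. In that case, for large $n$, there are two modes if $b$ divides $Dn+1$ and one otherwise.*

For algebraic probabilities there are quantitative versions, analogous to the theorems of Liouville and Roth.

**Theorem 3.** *Suppose that all the $p_x$ are algebraic.*

*(a) If $X$ is not symmetric, there are $C$ and $n_0$, computable from $X$, such that $\Delta_-(n)\ge n^{-C}$ for $n\ge n_0$. The same holds for $\Delta_+$ if $X$ is not coin-like.*

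*(b) If $\mu$ has degree at least three over $\mathbf Q$, then for every $\eta>0$ and all sufficiently large $n$,*
$$\Delta_-(n)>n^{-3/2-\eta},\qquad \Delta_+(n)>n^{-5/2-\eta}.$$
*For no such die can $3/2$ or $5/2$ be replaced by a smaller number.*

Part (b) is not effective. If $\mu$ is irrational then $|T_n|\ge2\Delta_-(n)$, so the tilt vanishes only finitely often, and for algebraic probabilities it inherits these lower bounds.

Haldane [Ha] and Hall [Hl] found the asymptotic positions of the median and mode of an IID sum. Odlyzko and Richmond [OR] studied the log-concavity of high convolution powers. On uniqueness, the closest results we know concern coins. Kaas and Buhrman [KB] gave sufficient conditions for a binomial median to be unique, and Nowakowski [No] proved that it is unique for every $n$ when the bias is rational and not $1/2$. Ties do occur for a dense set of irrational biases, and Theorem 1 appears to be new even for those coins.

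The one-term Edgeworth expansion of [BGGH] excludes a median tie unless $\mu n+c_0$ is very near an integer, for a certain constant $c_0$. When $\mu$ is irrational this happens infinitely often. Further terms do not by themselves settle the question, since a biased coin can have margins that are infinitely often below any prescribed positive function of $n$ (Section 3.3).

The first section reduces the margins to the distance from an asymptotic series to the integers. The second determines when that series is an algebraic function of $n$. The third deduces the three theorems by Diophantine arguments and gives examples.

## 1. Preliminaries

We treat both problems at once. Put $\varepsilon=-1$ for the median and $\varepsilon=1$ for the mode, let $\Delta$ be the corresponding margin, and set
$$S(n,k)=\begin{cases}\Pr(X[n]\le k)-1/2,&\varepsilon=-1,\\ \Pr(X[n]=k)-\Pr(X[n]=k-1),&\varepsilon=1.\end{cases}$$
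Integrals through a simple pole are principal values. Termwise integration gives
$$S(n,k)=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{it})^ne^{-ikt}(1-e^{it})^\varepsilon\,dt.\tag{1}$$
We write $\mathbf N=\{0,1,2,\dots\}$, and $\|u\|$ for the distance from $u$ to the nearest integer.

### 1.1 The median and mode series

The function $K(t)=\log F(e^t)-\mu t$ is strictly convex on $\mathbf R$, with $K(0)=K'(0)=0$. So the equation $K(t)=v^2/2$ defines an increasing analytic diffeomorphism $t=t(v)$ of $\mathbf R$, with
$$t(v)=\frac v\sigma-\frac{\mu_3v^2}{6\sigma^4}+\cdots .$$
Let $h(x,v)$ be the even part, in $v$, of
$$e^{-xt(v)}\,(1-e^{t(v)})^\varepsilon\,t'(v).$$
Taking the even part removes the possible simple pole at $v=0$. Thus $h$ is holomorphic for all complex $x$ and for $v$ in a neighborhood of $\mathbf R$. Since $K'$ has nonzero limits at $\pm\infty$, we have $t(v)=O(1+v^2)$ and $t'(v)=O(1+|v|)$. Hence for bounded complex $x$,
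$$|h(x,v)|\le Ce^{Cv^2}\qquad(v\in\mathbf R).\tag{2}$$

Write $h(x,v)=\sum_j h_j(x)v^{2j}$ near $v=0$. The $h_j$ are polynomials over the field $E=\mathbf Q(p_0,\dots,p_D,\sigma)$. The two displayed terms of $t(v)$ give
$$\begin{array}{lll}
\varepsilon=-1:& h_0=(x-c_0)/\sigma, & c_0=-\dfrac12-\dfrac{\mu_3}{6\sigma^2},\\[2ex]
\varepsilon=1:& h_0=0,\quad h_1=(x-c_0)/\sigma^3,\quad & c_0=\dfrac12-\dfrac{\mu_3}{2\sigma^2}.
\end{array}$$
With the convention $(-1)!!=1$, define the formal series
$$\Lambda(x,y)=\sum_{j\ge0}(2j-1)!!\,h_j(x)(-y)^j.$$
Then $\Lambda=-\varepsilon\sigma^{-2-\varepsilon}y^{(1+\varepsilon)/2}\Lambda^*$, where $\Lambda^*\equiv x-c_0 \pmod y$. So there is a unique formal series $\delta(y)=c_0+c_1y+\cdots$ with $\Lambda(\delta(y),y)=0$, and its coefficients lie in $E$. We call
$$\kappa(n)=\mu n+c_0+\frac{c_1}n+\frac{c_2}{n^2}+\cdots$$
the *median series* or the *mode series*, according to the sign of $\varepsilon$. These are lattice versions of Haldane's series. Let $\kappa_N$ be the truncation ending with $c_N/n^N$.

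**Lemma 4.** *Fix $N\ge0$. Uniformly for integers $k$ with $x=k-\mu n$ bounded,*
$$S(n,k)=\frac{-\varepsilon}{\sqrt{2\pi}\,(\sigma^2n)^{1+\varepsilon/2}}\Big[(k-\kappa_N(n))\big(1+O(1/n)\big)+O(n^{-N-1})\Big].\tag{3}$$

*Proof.* This is the usual saddle point argument. Since the span is $1$, we have $|F(e^{it})|<1$ for $0<|t|\le\pi$. So, up to an exponentially small error, (1) is the integral of $e^{nK(t)-xt}(1-e^t)^\varepsilon/(2\pi i)$ over a short segment of the imaginary axis centered at $0$.

In the variable $v$ the path is an arc tangent to the imaginary axis at $0$. Moving it onto that axis costs another exponentially small error, and the tangency ensures that the principal value is preserved. The odd part of the integrand then cancels. For a small fixed $s_0$ we are left with
$$\frac1{2\pi}\int_{-s_0}^{s_0}e^{-ns^2/2}h(x,is)\,ds .$$
Taylor's theorem now shows that $\sqrt{2\pi n}\,S(n,k)$ has the asymptotic expansion $\Lambda(x,1/n)$, uniformly for bounded $x$.

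Truncate $\Lambda^*(x,1/n)$ after $n^{-N}$. The result is $O(n^{-N-1})$ at $x=\kappa_N(n)-\mu n$, and its derivative in $x$ is $1+O(1/n)$. The mean value theorem gives (3). ∎

### 1.2 Margins

**Lemma 5.** *Fix $R\ge|c_0|+2$. For large $n$, the margin $\Delta(n)$ is the minimum of $|S(n,k)|$ over $|k-\mu n|\le R$. Consequently, for each $N$,*
$$\sqrt{2\pi}\,(\sigma^2n)^{1+\varepsilon/2}\,\Delta(n)=\|\kappa_N(n)\|\big(1+O(1/n)\big)+O(n^{-N-1}).\tag{4}$$

*Proof.* By (3), $S(n,k)$ takes both signs in this range of $k$. For the median that is enough, because $S$ is monotone in $k$.

For the mode, let $\varphi$ be the standard normal density and $\xi=(k-\mu n)/(\sigma\sqrt n)$. The Fourier proof of the local limit theorem gives, uniformly in $k$,
$$\Pr(X[n]=k)=\frac{\varphi(\xi)+O(n^{-1/2})}{\sigma\sqrt n},\qquad S(n,k+1)-S(n,k)=\frac{\varphi''(\xi)+O(n^{-1/2})}{(\sigma\sqrt n)^3}.$$
(For the second estimate, insert the factor $2\cos t-2$ in the inversion integral.) So for large $n$ the two greatest probabilities occur in the range $|\xi|\le1/2$, and $S$ is strictly decreasing there. They are therefore adjacent, and their difference is the least value of $|S|$ in that range. This value is attained next to the sign change.

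Formula (4) now follows from (3). ∎

If the probabilities are algebraic, all constants and thresholds in Lemmas 4 and 5 are computable. The proofs use only Taylor coefficients, bounds for explicit analytic functions on small discs, and an upper bound less than $1$ for $|F(e^{it})|$ away from $t=0$. An explicit bound of the last kind is in [BGGH].

### 1.3 Facts about a Mellin integral

For complex $n$ and $k$ put
$$l=Dn+\varepsilon-k,$$
so that $(k,l)$ is a second coordinate system on the $(n,k)$-plane. For $\operatorname{Re}k<0$ and $\operatorname{Re}l<0$, define
$$J(n,k)=\int_0^\infty F(z)^nz^{-k}(1-z)^\varepsilon\,\frac{dz}z .$$
This plays the role of $S$ for a negative number of rolls. It is a variant of the Euler–Mellin integrals of [BFP], and we continue it in the standard way.

Let $F^*(z)=z^DF(1/z)$. Define entire functions $A_j$ and $B_j$ by
$$F(z)^n(1-z)^\varepsilon=\sum_{j\ge0}A_j(n)z^j,\qquad F^*(z)^n(1-z)^\varepsilon=\sum_{j\ge0}B_j(n)z^j .$$
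Fix $0<\tau<1$ such that $F$ and $F^*$ have no zeros in $|z|\le\tau$.

**Proposition 6.**

*(i) As $\nu\to+\infty$, the function $\sqrt{\nu/2\pi}\,J(-\nu,-\mu\nu+x)$ has the asymptotic expansion $\Lambda(x,-1/\nu)$, uniformly for bounded $x$.*

*(ii) For fixed real $n$, the function $J$ is strictly increasing in $k$ on the real interval where $k<0$ and $l<0$.*

*(iii) The function $J$ continues meromorphically to $\mathbf C^2$, and differs by an entire function from*
$$\sum_{j\ge0}\frac{A_j(n)\tau^{j-k}}{j-k}-\sum_{j\ge0}\frac{B_j(n)\tau^{j-l}}{j-l}.\tag{5}$$

*Proof.* The substitution $z=e^{t(v)}$ gives
$$J(-\nu,-\mu\nu+x)=\int_{-\infty}^\infty e^{-\nu v^2/2}h(x,v)\,dv,\tag{6}$$
and (i) follows from (2) and Taylor's theorem.

If $k_1<k_2$ then $(z^{-k_2}-z^{-k_1})(1-z)^\varepsilon>0$ for positive $z\ne1$. This proves (ii).

For (iii), split the integral at $\tau$ and $1/\tau$. The middle piece is entire. Integrate the first piece term by term, and do the same with the last after replacing $z$ by $1/z$. The two resulting series are those in (5). By the choice of $\tau$, their tails converge locally uniformly. ∎

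## 2. Main Theorem

We show that $\kappa$ is algebraic over $\mathbf C(n)$ only when it is linear, and we identify the dice for which this happens. The full statement is Theorem 11, at the end of the section.

### 2.1 Proof Outline

Until Section 2.6, assume that $\kappa$ is algebraic. An algebraic Laurent series in $1/n$ converges for large $|n|$, by Puiseux's theorem. So the graph of $\kappa$ lies on an irreducible algebraic curve $\mathcal C$ in the complex $(n,k)$-plane.

A *branch* will mean a convergent series $k=\lambda n+e_0+e_1/n+\cdots$, with complex coefficients, whose graph for large $|n|$ lies on $\mathcal C$. Its *slope* is $\lambda$. A *lattice point* is a point with $k,l\in\mathbf N$. At such a point $n$ is a multiple of $1/D$.

There are four steps.

1. The function $J$ vanishes on all of $\mathcal C$, so the poles in (5) must disappear there.
2. Apart from a binomial case, a branch of slope other than $0$ or $D$ has infinitely many lattice points.
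3. Apart from the same case, $\mu$ is rational and $\mathcal C$ is a line. Otherwise a conjugate branch would contradict the monotonicity of $J$.
4. A line forces $X$ to be symmetric or coin-like.

### 2.2 Passing to negative $n$

**Lemma 7.** *The function $J$ vanishes identically on $\mathcal C$. At every point of $\mathcal C$,*
$$k\in\mathbf N,\ l\notin\mathbf N\ \Longrightarrow\ A_k(n)=0,\qquad\qquad l\in\mathbf N,\ k\notin\mathbf N\ \Longrightarrow\ B_l(n)=0.\tag{7}$$

*Proof.* By Proposition 6(i) and the definition of $\delta$, the quantity $J(-\nu,\kappa(-\nu))$ decays faster than any power of $\nu$. We use a Borel transform to show that it is zero.

Since $\delta$ converges, we can expand
$$h(\delta(-y),v)=\sum_{m\ge0}q_m(v)y^m .$$
The $q_m$ are even, and holomorphic on a common neighborhood of $\mathbf R$. Cauchy's estimate gives $|q_m(v)|\le C^m\max_{|x|\le R}|h(x,v)|$ for suitable $C$ and $R$.

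Put $u=v^2/2$ in (6), and recall that dividing a Laplace transform by $\nu^m$ corresponds to integrating $m$ times. For large $\nu$ this gives
$$J(-\nu,\kappa(-\nu))=\int_0^\infty e^{-\nu u}\sqrt{2/u}\;W(u)\,du,$$
where
$$W(u)=q_0(\sqrt{2u})+\sum_{m\ge1}\frac{u^m}{(m-1)!}\int_0^1(1-s)^{m-1}s^{-1/2}q_m(\sqrt{2us})\,ds .$$
By (2), the sum of the absolute values grows at most exponentially for $u\ge0$, which justifies the interchanges. The series converges uniformly on a thin convex complex neighborhood of each interval $[0,T]$. Hence $W$ is analytic on $[0,\infty)$, including the endpoint.

By Watson's lemma, the rapid decay of the integral forces every Taylor coefficient of $W$ at $0$ to vanish. So $W=0$, and $J$ vanishes on an arc of $\mathcal C$.

Since $0<\mu<D$, neither $k$ nor $l$ is constant on $\mathcal C$. Thus $J$ defines a meromorphic function on the normalization of $\mathcal C$. The normalization is connected, so this function is zero. At a point as in (7), exactly one denominator in (5) vanishes, so the corresponding numerator must vanish too. ∎

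### 2.3 Eliminating branches with few lattice points

The next proof uses the classical fact that WKB series diverge because of turning points (see [Di]). We prove the version needed here.

**Lemma 8.** *Suppose that a branch of slope $\lambda\ne0,D$ has only finitely many lattice points. Then $\varepsilon=1$, $\lambda=\mu$, and $X$ is binomial.*

*Proof.* Use $k$ as the parameter on the branch, so that $n=k/\lambda+\sum_{i\ge0}f_ik^{-i}$. Put
$$Y(k,z)=F(z)^{-n}\sum_{j\ge0}\frac{A_j(n)z^j}{j-k}.$$
By (7), the singularity at $k=j$ is removable for all large $j$. So for some $R$, the function $Y$ is holomorphic on $|k|>R$, $|z|<\tau$. With $M(z)=zF'(z)/F(z)$, it satisfies
$$z\,\partial_zY+(nM-k)Y=(1-z)^\varepsilon.\tag{8}$$

Write $Y=\sum_m y_m(k)z^m$. As $M(0)=0$, equation (8) expresses $(m-k)y_m$ as a constant plus $n$ times a fixed linear combination of $y_0,\dots,y_{m-1}$. By induction, each $y_m(k)$ is $O(1/k)$ as $k\to\infty$. In the Laurent expansion of $Y$ in $k$, the coefficient of a nonnegative power of $k$ is therefore a holomorphic function of $z$ with zero Taylor series. Thus
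$$Y=\sum_{r\ge1}Y_r(z)k^{-r},\qquad |Y_r(z)|\le C^r\quad\text{for }|z|\le\tau/2,\tag{9}$$
where the bound is Cauchy's estimate.

Comparing powers of $k$ in (8) gives
$$\Big(\frac M\lambda-1\Big)Y_1=(1-z)^\varepsilon,\qquad \Big(\frac M\lambda-1\Big)Y_{r+1}=-zY_r'-M\sum_{i=0}^{r-1}f_iY_{r-i}.\tag{10}$$
So the $Y_r$ are rational functions. Their poles lie in a fixed finite subset of the Riemann sphere and have order $O(r)$. Choose a nonzero polynomial $Q$ such that each $Q^rY_r$ is a polynomial, necessarily of degree $O(r)$. By (9), its coefficients grow at most exponentially in $r$. Hence $Y_r$ grows at most exponentially in $r$ on any fixed circle that avoids the zeros of $Q$.

Suppose that $Y_1$ has a pole at a finite point $z_0\ne0$. Then $z_0=1$ or $M(z_0)=\lambda$, and in both cases $M$ is regular at $z_0$. Let $w(z-z_0)^s$, with $s\ge0$, be the leading term of $M/\lambda-1$ there. Let $g_r(z-z_0)^{-a_r}$ be the leading term of $Y_r$. By induction, $zY_r'$ has a pole of higher order than every other term on the right of (10), so
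$$a_{r+1}=a_r+s+1,\qquad g_{r+1}=z_0a_rg_r/w .$$
Since $a_r\ge r$, we get $|g_r|\ge|g_1|\,|z_0/w|^{r-1}(r-1)!$. But $a_r=O(r)$, so Cauchy's estimate on a small circle about $z_0$ shows that $g_r$ grows at most exponentially. This is a contradiction.

Thus $Y_1=(1-z)^\varepsilon/(M/\lambda-1)$ has no finite nonzero pole. This rules out $\varepsilon=-1$. Also $M(0)=0$ and $M(\infty)=D$. So the equation $M=\lambda$ has no solution on the sphere, except possibly a simple one at $z=1$. As $M$ is not constant, it has degree one and $\lambda=M(1)=\mu$. The poles of $M$ are the distinct zeros of $F$, so $F$ is a power of a linear polynomial. ∎

### 2.4 Eliminating irrational slopes

**Lemma 9.** *If the branch $\kappa$ has infinitely many lattice points, then $\mu$ is rational and $\kappa(n)=\mu n+c_0$.*

*Proof.* The curve $\mathcal C$ has infinitely many rational points. It shares them with its image under any field automorphism of $\mathbf C$, so by Bézout's theorem it equals that image.

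Suppose that $\mu$ is irrational. Choose an automorphism that moves $\mu$, and apply it to the coefficients of $\kappa$. The new series still satisfies the equation of $\mathcal C$, so it converges and is a branch. Its slope $\lambda$ is irrational and differs from $\mu$. By Lemma 8 it has infinitely many lattice points.

Along these points $n\to+\infty$, and $k$ and $l$ are nonnegative real numbers. It follows, one coefficient at a time, that the new branch has real coefficients. It also follows that $0\le\lambda\le D$, and the inequalities are strict since $\lambda$ is irrational.

So for large negative $n$, the two branches give distinct real values of $k$, both with $k<0$ and $l<0$. By Lemma 7, $J$ vanishes at both. This contradicts Proposition 6(ii).

Hence $\mu$ is rational. At lattice points of $\kappa$, the number $\delta(1/n)=k-\mu n$ lies in a discrete subgroup of $\mathbf R$ and tends to $c_0$. It is eventually equal to $c_0$, so the analytic function $\delta$ is constant. ∎

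### 2.5 Identifying the lines

Put $\alpha=\mu/D$, and for $z>0$ define
$$G(z)=1-\alpha+\alpha z,\qquad H(z)=z^{-\alpha}G(z),\qquad \Phi(z)=z^{-\mu}F(z).$$
Both $H$ and $\Phi$ decrease strictly from $\infty$ to $1$ on $(0,1]$, and increase strictly to $\infty$ on $[1,\infty)$. We have $zH'(z)=-\alpha(1-\alpha)z^{-\alpha}(1-z)$. So for $\varepsilon=1$ and large $\nu$, every die satisfies
$$J(-\nu,-\mu\nu+\alpha)=\frac{-1}{\alpha(1-\alpha)}\int_0^\infty\Phi(z)^{-\nu}H'(z)\,dz.\tag{11}$$

**Lemma 10.** *Suppose that $\mu$ is rational and $\kappa(n)=\mu n+c_0$. If $\varepsilon=-1$ then $X$ is symmetric. If $\varepsilon=1$ then $X$ is coin-like.*

*Proof.* The functions $A_0(n)=p_0^n$ and $B_0(n)=p_D^n$ never vanish. By (7), the line $\mathcal C$ meets each of the axes $k=0$ and $l=0$ at a lattice point. It has positive slope $s=(D-\mu)/\mu$ in the $(k,l)$-plane, so both points must be the origin. Therefore $\mathcal C$ is the line $l=sk$, that is, $k=\alpha(Dn+\varepsilon)$.

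*The median.* Suppose that $s<1$, and consider the point $k=1$, $l=s$. There $n>0$, so
$$A_1(n)=p_0^n(1+np_1/p_0)>0,$$
contrary to (7). The same argument with $B_1$ excludes $s>1$. So $\mathcal C$ is the line $k=l$.

Cancellation of the poles in (5) now gives
$$A_j(n_j)=B_j(n_j),\qquad n_j=(2j+1)/D,\quad j\ge0.$$
The case $j=0$ says that $p_0=p_D$. For $j\ge1$, $A_j(n)$ is $np_0^{n-1}p_j$ plus a function of $n,p_0,\dots,p_{j-1}$, and $B_j(n)$ is the same expression in the reversed probabilities. By induction, $p_j=p_{D-j}$ for all $j$.

*The mode.* For $u>1$, let $z_-(u)<1<z_+(u)$ be the solutions of $\Phi(z)=u$. By Lemma 7, (11) and Fubini's theorem,
$$\int_1^\infty u^{-\nu-1}\big(H(z_+(u))-H(z_-(u))\big)\,du=0$$
for all large $\nu$. Uniqueness of Laplace transforms gives $H(z_+)=H(z_-)$. Hence there is a single function $\psi$ with $\Phi=\psi(H)$ on all of $(0,\infty)$. (This resembles the composition condition in the polynomial moment problem [PM].)

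Write $\alpha=a/b$ in lowest terms. The rational function $\Phi/H^D=F/G^D$ is regular at $0$ and at $\infty$. At $0$, the function $H^{-b/a}=zG^{-b/a}$ is an analytic local coordinate. At $\infty$, so is $H^{-b/(b-a)}$. Thus for large $H$, the function $\psi(H)/H^D$ is a convergent power series in $H^{-b/a}$, and also one in $H^{-b/(b-a)}$.

Only exponents common to the two series can occur. Since $\gcd(a,b-a)=1$, these are multiples of $b$. So
$$\psi(H)=\sum_{i\ge0}\gamma_iH^{D-bi}$$
for large $H$, with real $\gamma_i$. Now consider
$$F(z)-\sum_{0\le i\le D/b}\gamma_iz^{ai}G(z)^{D-bi}=z^\mu\Big(\psi(H)-\sum_{0\le i\le D/b}\gamma_iH^{D-bi}\Big).$$
The left side is a polynomial. The right side is $o(z^\mu)$ both as $z\to0$ and as $z\to\infty$. So the polynomial is zero, and $X$ is coin-like. ∎

### 2.6 Finishing the proof

**Theorem 11.** *Let $X$ be any die, and let $\alpha=\mu/D$.*

*(a) The median series is algebraic over $\mathbf C(n)$ if and only if $X$ is symmetric. It then equals $(Dn-1)/2$.*

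*(b) The mode series is algebraic over $\mathbf C(n)$ if and only if $X$ is binomial or coin-like. It then equals $\alpha(Dn+1)$.*

*Proof.* Suppose that $\kappa$ is algebraic. If it has finitely many lattice points, apply Lemma 8. Otherwise apply Lemmas 9 and 10. This proves both "only if" statements.

Conversely, if $\varepsilon=-1$ and $X$ is symmetric, the substitution $z\mapsto1/z$ shows that $J=0$ when $k=l<0$. If $\varepsilon=1$ and $X$ is binomial or coin-like, then $\Phi$ is a polynomial in $H$, so the contributions of $(0,1)$ and $(1,\infty)$ to (11) cancel. By Proposition 6(i), we have $\Lambda(-1/2,y)=0$ in the first case and $\Lambda(\alpha,y)=0$ in the second. Uniqueness of $\delta$ gives the stated formulas. ∎

## 3. Ties

We first prove Theorem 3, then reduce arbitrary probabilities to algebraic ones, and finally look at examples.

### 3.1 Algebraic probabilities

Part (a) uses the auxiliary polynomial of Runge's method [Ru]. That method is normally applied to a branch of an algebraic curve, but the construction needs only a formal series over a number field.

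*Proof of Theorem 3(a).* If $\varepsilon=1$ and $X$ is binomial, then $\alpha$ is irrational, since $X$ is not coin-like. Here $\kappa(n)=\alpha(Dn+1)$, and the claim follows from (4) and Liouville's inequality. In every other case $\kappa$ is not algebraic, by Theorem 11.

The coefficients of $\kappa$ lie in the number field $E$. Let $e$ be its degree, and put $m=2e$. We seek a nonzero $P\in\mathbf Z[n,k]$, of total degree at most $m$, such that the coefficients of $n^0,\dots,n^m$ in the formal series $P(n,\kappa(n))$ vanish. This is a homogeneous system of $e(m+1)$ rational linear equations in
$$\binom{m+2}2=(e+1)(m+1)$$
unknowns, so $P$ exists and can be found.

Since $\kappa$ is not algebraic,
$$P(n,\kappa(n))=cn^{-s}+\cdots,\qquad c\ne0,\quad s\ge1.$$
We find $c$ and $s$ by computing coefficients until a nonzero one appears. Put $N=m+s$. Replacing $\kappa$ by $\kappa_N$ changes only the terms from $n^{-s-2}$ onward, so $P(n,\kappa_N(n))\sim cn^{-s}$.

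Let $k$ be an integer nearest to $\kappa_N(n)$. Since $P(n,k)$ is an integer, for large $n$ we have
$$|P(n,k)-P(n,\kappa_N(n))|\ge\tfrac12|c|n^{-s}.$$
Between these two points $\partial P/\partial k=O(n^{m-1})$. Therefore $\|\kappa_N(n)\|\ge c'n^{1-N}$ for some $c'>0$. This dominates the error in (4), and gives the required bound with $C=N+1$. Every constant and threshold used is computable. ∎

For part (b) we need Schmidt's Subspace Theorem [Sc]:

> If $L_1,\dots,L_s$ are linearly independent linear forms in $s$ variables with algebraic coefficients, and $\eta>0$, then the nonzero $\mathbf x\in\mathbf Z^s$ with $\prod_i|L_i(\mathbf x)|<|\mathbf x|^{-\eta}$ lie in finitely many proper subspaces of $\mathbf Q^s$.

We apply it to a basis of polynomials adapted to a series at infinity, following an idea of Corvaja and Zannier [CZ].

*Proof of Theorem 3(b).* Let $0<\eta<1$. Suppose that $|k-\kappa_1(n)|\le n^{-1-\eta}$ for infinitely many integer pairs $(n,k)$ with $n>0$. Put $w=k-\mu n-c_0$. Along these pairs, $w=O(1/n)$ and $nw-c_1=O(n^{-\eta})$. The six polynomials
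$$1,\quad n,\quad w,\quad n^2,\quad w^2,\quad nw-c_1$$
are independent linear forms, with algebraic coefficients, in $\mathbf x=(1,n,k,n^2,nk,k^2)$. Their product is $O(n^{-\eta})$, which is less than $|\mathbf x|^{-\eta/3}$ for large $n$.

By the Subspace Theorem, some nonzero rational polynomial of degree at most two vanishes at infinitely many of the pairs. Since $k/n\to\mu$, its top homogeneous part vanishes at $(1,\mu)$. This contradicts the hypothesis on $\mu$. So $\|\kappa_1(n)\|>n^{-1-\eta}$ for large $n$. As $\eta$ is arbitrary, (4) with $N=1$ gives the lower bounds.

For any irrational $\mu$ and real $c_0$, there are infinitely many $n>0$ with $\|\mu n+c_0\|<3/n$ [HW, Theorem 440]. For these $n$, (4) gives $\Delta(n)=O(n^{-2-\varepsilon/2})$. So the exponents cannot be lowered. ∎

### 3.2 Ties for arbitrary dice

*Proof of Theorems 1 and 2.* Suppose that $\Delta(n)=0$ for infinitely many $n$. Fix $R$ as in Lemma 5. Then the set $Z$ of integer pairs with $n>0$, $|k-\mu n|\le R$ and $S(n,k)=0$ is infinite.

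We first show that $\mu$ is rational. Each equation $S(n,k)=0$, for $(n,k)\in Z$, is a polynomial equation in the $p_x$ with rational coefficients. By Hilbert's basis theorem, finitely many of them imply the rest. Add the conditions that the probabilities sum to $1$, are positive on the values of $X$, and are zero elsewhere. This finite system has a real solution, so by the Tarski–Seidenberg principle it has a real algebraic solution. We obtain a die $X'$ with algebraic probabilities and the same values as $X$, for which $S$ also vanishes on $Z$.

The mean of $X'$ is again $\mu$. For the median this follows from the law of large numbers, since $k/n\to\mu$ on $Z$. For the mode, choose $\theta>0$ so that the die $X''$ with probabilities proportional to $p'_x\theta^x$ has mean $\mu$. This is possible because $0<\mu<D$. On $Z$ we have
$$\Pr(X''[n]=k)=\theta\,\Pr(X''[n]=k-1).$$
By the local limit theorem, the ratio of these two probabilities tends to $1$. So $\theta=1$ and $X''=X'$.

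If $\mu$ were irrational, $X'$ would be neither symmetric nor coin-like. Yet by Lemma 5 its margin would vanish infinitely often, contrary to Theorem 3(a). So $\mu$ is rational.

Now return to $X$. By (3), we have $k-\kappa_N(n)=O(n^{-N-1})$ on $Z$ for every $N$. The numbers $k-\mu n$ lie in a discrete subgroup of $\mathbf R$, so the case $N=0$ shows that $k=\mu n+c_0$ for all but finitely many pairs in $Z$. The other cases then give $c_1=c_2=\cdots=0$, so Theorem 11 applies.

For the median, $X$ is symmetric, and all sufficiently large ties have $k=(Dn-1)/2$. Hence $D$ is odd. For the mode, $X$ is coin-like, since a binomial die with rational bias is coin-like. All sufficiently large ties have $k=\alpha(Dn+1)$. Hence they satisfy $b\mid Dn+1$, and $\gcd(b,D)=1$.

Conversely, if $X$ is symmetric and $Dn$ is odd, then $\Pr(X[n]\le(Dn-1)/2)=1/2$.

If $X$ is coin-like and $b\mid Dn+1$, put $k=\alpha(Dn+1)$. The polynomial $F^n$ is a linear combination of polynomials $z^{ai}G^m$ with $m=Dn-bi\ge0$. For each of them $k-ai=\alpha(m+1)$, so the classical binomial tie shows that the coefficients of $z^k$ and $z^{k-1}$ agree. Thus $S(n,k)=0$. By Lemma 5 and its proof, $k-1$ and $k$ are the two modes when $n$ is large. ∎

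### 3.3 Examples

**An asymmetric die with recurring double modes.** Take a fair 33-sided die with sixteen faces labeled $0$, eight labeled $2$, eight labeled $3$, and one labeled $4$. Then
$$33F(z)=16+8z^2+8z^3+z^4=(2+z)^4-16z(2+z).$$
This die is neither symmetric nor binomial, but it is coin-like with $D=4$ and $\alpha=1/3$. For every large $n\equiv2\pmod3$, the sum $X[n]$ has the two modes $(4n-2)/3$ and $(4n+1)/3$. Its median is unique for all large $n$.

**Transcendental coins.** Let $\omega(n)$ be any positive function. For $0\le k<n$, there is a bias $p$ for which the probability of at most $k$ heads in $n$ tosses is $1/2$. By Chebyshev's inequality it is within $O(n^{-1/2})$ of $k/n$. So for each $N$, the biases with $\Delta_-(n)<\omega(n)$ for some $n\ge N$ form a dense open subset of $(0,1)$.

By Baire's theorem, some transcendental bias has $\Delta_-(n)<\omega(n)$ infinitely often. Thus the algebraicity hypothesis in Theorem 3(a) cannot be removed. By Theorem 1, only finitely many of these margins are zero.

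**A quadratic coin.** The bound on $\Delta_-$ in Theorem 3(b) can fail when $\mu$ has degree two. For the median series,
$$c_1=\sigma h_1(c_0),\qquad h_1(x)=\operatorname*{Res}_{t=0}\frac{e^{-xt}}{(1-e^t)\,v(t)^3}.$$
Let $\chi_j$ be the $j$th cumulant divided by $\sigma^2$. Evaluating the residue gives
$$c_1=\frac1{\sigma^2}\left(\frac{\chi_5}{40}-\frac{\chi_3\chi_4}{12}+\frac{17\chi_3^3}{324}-\frac{\chi_3}{72}\right).$$
For a coin of bias $p$, put $\theta=1-2p$. Then $\sigma^2=(1-\theta^2)/4$, $\chi_3=\theta$, $\chi_4=(3\theta^2-1)/2$ and $\chi_5=\theta(3\theta^2-2)$. So
$$c_0=-\frac12-\frac\theta6,\qquad c_1=\frac{4\theta(\theta^2-9)}{405(1-\theta^2)}.$$
Choose $p=\frac12+\frac3{2\sqrt{41}}=0.73426\ldots$. Then
$$2\kappa_1(n)-n+1=\frac1{\sqrt{41}}\Big(3n+1+\frac2{3n}\Big)=\sqrt{\frac{(3n+1)^2+4}{41}}+O(n^{-2}).$$

The Pell equation $(3n+1)^2-41m^2=-4$ has the solutions
$$3n+1+m\sqrt{41}=2\,(32+5\sqrt{41})^j,\qquad j=1,9,17,\dots .$$
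Here $n$ is an integer because $(32+5\sqrt{41})^8\equiv1\pmod3$. Also $n$ is odd and $m$ is even, so $k=(m+n-1)/2$ is an integer. The first pair is $(n,k)=(21,15)$. Along this sequence $k-\kappa_1(n)=O(n^{-2})$, and (4) gives
$$\Delta_-(n)=O(n^{-5/2}).$$

Two questions remain open.

1. The threshold in Theorem 3(a) depends on the arithmetic of the probabilities, and we have an algorithm for it but no formula. When the number of ties is finite, is it bounded in terms of $D$ alone?

2. For fixed $q\in(0,1)$ with $q\ne1/2$, does $\Pr(X[n]\le k)=q$ have only finitely many solutions? The corresponding series involves the normal quantile of $q$, so its coefficients need not lie in a number field, and the argument of Section 3.1 does not apply.
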